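# The Geometrical Limits of Spatial Decision-Making at Low Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spin model of spatial decision-making, an animal steers by a neural consensus that its own movement keeps changing. Gorbonos, Gov and Couzin found numerically that this feedback can produce loops, and proposed that a non-Euclidean distortion of angles, with exponent $\nu$, protects animals from endless indecision. We determine, up to a constant factor in $\nu$, how much distortion this protection requires. All results concern identical targets in the plane and mean field trajectories that follow the spin dynamics, in the limit of slow movement and low noise. Consider non-overlapping targets of sufficiently small radius $\rho$ in an arena of unit diameter. If $\nu\le 0.05/\ln(1/\rho)$, every trajectory reaches a target after a path of length $O(\ln(1/\rho))$, whatever the number and arrangement of the targets. If $2.1/\ln(1/\rho)\le\nu\le1$, some arrangement traps the animal forever. No distortion works at all sizes, because four small enough targets on a flat arc always form a trap. At the experimentally inferred value $\nu=1/2$, three non-collinear targets never trap the animal, but a regular pentagon can, even when the target radius is 17% of the side.

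## Introduction

An animal that approaches several targets sees the angles between them grow. Flies, locusts and zebrafish respond by first averaging the directions and then turning abruptly towards some of the options [1]. These turns are reproduced by a model in which each target drives a group of Ising spins, with excitation between similar directions and inhibition between dissimilar ones [1,2]. To fit the data, the angle $\theta$ between two targets must enter the interaction in the distorted form $\pi(\theta/\pi)^\nu$, with $\nu$ near $1/2$ [1,3].

A turn is not yet a decision, since a target that has been suppressed can become active again. Gorbonos, Gov and Couzin [4] studied the consequences using mean field (MF) trajectories. They found infinite sequences of bifurcations for three targets and loops for four. In several of their numerical examples, lowering $\nu$ simplified these patterns, and they suggested that the distortion evolved because it prevents endless indecision. This raises three questions. Can the distortion guarantee a decision for every arrangement of targets? How strong must it be? Is the measured value enough?

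Later work has developed the model in other directions. Strickland and Bernoff [5] weight the targets by their visual extent and analyze the bifurcations for two and three targets. Wang, Sebastián, Prorok and Bizyaeva [6] use related dynamics to control a robot, analyzing the two-option bifurcation and simulating larger arrays. Salahshour and Couzin [7] reduce ring-attractor dynamics to a harmonic landscape, and report that in their model a deterministic agent can fail to reach a target. We know of no earlier arrival theorem for arbitrary arrays in the spin model, nor of a proof that it has loops without an exit.

Here we address the three questions for slow movement at low noise. Our main result is that the exponent needed to guarantee a decision is of order
$$\nu\asymp\frac{1}{\ln(\text{arena diameter}/\text{target radius})},$$
uniformly in the number of non-overlapping targets. We first construct traps, which show that this much distortion is necessary (Theorems 1 and 2). We then show that it is sufficient (Theorems 3 and 4). The proofs are in the appendix.

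## The spin model

There are $k$ identical targets, which are discs of radius $\rho$. The radius serves only to define arrival. From the animal's position $x$, the center of target $i$ lies at distance $r_i$ in the direction of the unit vector $p_i$. Let $\theta_{ij}\in[0,\pi]$ be the angle between $p_i$ and $p_j$, and let $m_i$ be the fraction of spins of group $i$ that are on. The MF equations of [4] are
$$\frac{dm_i}{dt}=\sigma(\beta h_i)-m_i,\qquad h_i=\sum_j J_{ij}m_j,\qquad V=\sum_i m_ip_i. \tag{1}$$
Here $\sigma(s)=1/(1+e^{-s})$ and $J_{ij}=J(\theta_{ij})$. In the notation of [4], $m_i=kn_i$, $\beta=2\bar v^2/T$, and the velocity is $\bar vV/k$.

The interaction is $J(\theta)=\cos\tilde\theta$. By a *distortion* we mean any increasing homeomorphism $\theta\mapsto\tilde\theta$ of $[0,\pi]$ with $\tilde\theta\ge\theta$. Thus $J$ decreases strictly from $1$ to $-1$, and $J(\theta)\le\cos\theta$. Define $\theta_0$ and $\theta_1$ by $J(\theta_0)=0$ and $J(\theta_1)=-1/2$. For the power law with $0<\nu\le1$,
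$$\tilde\theta=\pi(\theta/\pi)^\nu,\qquad \theta_0=\pi\,2^{-1/\nu},\qquad \theta_1=\pi\,(2/3)^{1/\nu}. \tag{2}$$

## Mean field trajectories and bifurcation points

At fixed $x$, call a steady state of Eq. (1) *stable* if its Jacobian has no positive eigenvalue. A *relaxation* follows Eq. (1) at fixed $x$ until it converges. If the limit is unstable, the relaxation continues along any orbit leaving it, and so on. It always ends at a stable state (see the appendix).

An *MF trajectory* with step $\varepsilon$ starts at a point $x^0$, in a state $m^0$ that is stable there. It then alternates two operations:

1. The animal moves in a straight line to $x^{n+1}=x^n+\varepsilon V(x^n,m^n)$.
2. The spins relax at $x^{n+1}$, from $m^n$ to a new state $m^{n+1}$.

The trajectory ends when it touches a target. For $\varepsilon k\le\rho$, each $x^{n+1}$ lies in the convex hull of $x^n$ and the target centers.

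This definition differs from the trees drawn in [4], where the other stable solutions at a bifurcation point all count as branches. We keep only those that the spin dynamics can reach. The simulations in [4] likewise show that some branches of those trees are not taken.

A statement holds *in the low-noise limit* if there is $\beta_0$ such that, for each $\beta\ge\beta_0$, it holds for all sufficiently small $\varepsilon$. The thresholds may depend on the distortion, the geometry and $\rho$. We write $o(1)$ for quantities that vanish in this limit, uniformly in $n$. Our conclusions about infinite trajectories therefore hold at fixed positive temperature and fixed step.

In this limit each group is almost fully on or almost fully off in a stable state. We call $S_n=\{i:m^n_i>1/2\}$ the *active set*, and a bifurcation is a change of this set.

### Two active targets

When the active set is $\{b,c\}$, the animal follows the bisector of $p_b$ and $p_c$. Its path is then, up to $o(1)$, the hyperbola on which $r_b-r_c$ is constant. This meets the segment $bc$ at the point $y$ with
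$$|y-b|=\tfrac12\big(|b-c|+r_b-r_c\big). \tag{3}$$
If no other target is recruited on the way, the compromise survives until $y$. There the weak activity of the suppressed groups breaks the tie between $b$ and $c$. The winner may then excite a target that lies behind it, and a new compromise begins. The traps below repeat this process forever.

## Loops without an exit

### Regular polygons

Define
$$\gamma_k=2\arctan\Big(\tfrac12\tan\tfrac{\pi}{k}\Big).$$

**Theorem 1.** *Place the targets at the vertices of a regular $k$-gon of unit side, with $\rho<\frac12\sin^2(\pi/k)$, and use the distortion (2). Suppose that $\gamma_k<\theta_0$, and that either $k=3$, or $k\ge5$ and $k^\nu<1+2^\nu$. Then there are an open set of starting points and a pair of adjacent targets such that, in the low-noise limit, the pair is the active set of a stable state at these points, and every MF trajectory so started circulates forever without reaching a target.*

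The path stays near a closed curve made of $k$ hyperbolic arcs. The hypotheses hold in the following cases.

- The equilateral triangle is a trap when $\theta_0>\arccos(1/7)$. This holds for $\nu\ge0.879$, and so includes the Euclidean model.
- The regular pentagon is a trap at $\nu=1/2$ for $\rho\le0.17$, because $\gamma_5<40^\circ<45^\circ$ and $\sqrt5<1+\sqrt2$.
- For every $\nu\le1/2$, the polygon with $k=\lfloor2^{1/\nu+1/2}\rfloor$ is a trap. After scaling to unit diameter, any $\rho\le4\cdot8^{-1/\nu}$ is allowed.

### Three and four targets

These polygons need more vertices as $\nu$ decreases. If the targets are small enough, however, four always suffice.

**Theorem 2.** *(a) There is an absolute constant $\kappa_0>0$ with the following property. Take any distortion and any $0<\gamma\le\kappa_0\theta_0$. Place targets of radius $\rho\le\gamma^4/100$ at*
$$a=(-\cos\gamma,\sin\gamma),\quad b=(0,0),\quad c=(1,0),\quad d=(1+\cos\gamma,\sin\gamma).$$
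*In the low-noise limit, every MF trajectory that starts in their convex hull, close enough to the midpoint of $bc$ and with active set $\{a,b\}$, moves back and forth forever without reaching a target.*

*(b) Suppose that $\theta_0<\pi/3$, which for (2) means $\nu<\ln2/\ln3\approx0.63$. Fix three non-collinear targets, any $\rho>0$ and any starting point. In the low-noise limit, every MF trajectory reaches a target.*

## The non-Euclidean encoding that guarantees a decision

The traps pass closer to the targets as the distortion grows stronger. The next theorem shows that no arrangement can avoid this.

**Theorem 3.** *Let $k$ target centers and the starting point lie in a set of diameter at most $1$, and let $0<\rho\le1$. Suppose that the distortion satisfies*
$$k\,\theta_1\le10^{-5}\rho^5. \tag{4}$$
*Then, in the low-noise limit, every MF trajectory reaches a target after a path of length at most $25\ln(3/\rho)$. The thresholds for $\beta$ and $\varepsilon$ do not depend on the arrangement.*

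No genericity is assumed. Collinear and symmetric arrays are covered, as are all stable initial states and all outcomes of each relaxation.

The proof also describes the path. The active targets form at most two narrow clusters of directions. While the active set is spread widely, the angle between these clusters grows exponentially with the distance traveled, even though targets may join and leave both. Once the active set is narrow, the animal runs into a target before the set can spread far.

Call $\nu$ *decisive at size $\rho$* if, in the low-noise limit, all MF trajectories reach a target, for every array of non-overlapping targets of radius $\rho$ whose centers lie with the starting point in a set of diameter at most $1$.

**Theorem 4.** *For all sufficiently small $\rho$, every $\nu\le0.05/\ln(1/\rho)$ is decisive at size $\rho$, and no $\nu\in[2.1/\ln(1/\rho),\,1]$ is.*

*Proof.* Comparing areas gives $k\le4/\rho^2$. In the first range, Eq. (2) gives $\theta_1\le\pi\rho^{8}$, so (4) holds for small $\rho$. In the second range $8^{-1/\nu}\ge\rho$, so a polygon provides a trap when $\nu\le1/2$. For $\nu\ge1/2$, use Theorem 2(a) with $\gamma=\kappa_0\pi/4$, scaled down by a factor of $3$. $\Box$

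## Discussion

The proposal of [4] is correct in the following sense: at low noise, sufficient distortion eliminates endless indecision for all arrays of targets of a given size. The amount required depends logarithmically on that size. Consequently no single exponent, including the measured one, protects at every scale.

The pentagon is a concrete prediction of the low-noise MF model at $\nu=1/2$. On the closed curve, the animal reaches each side close to one end, turns towards the more distant end, and recruits the next vertex.

Several questions remain open. The constants in Theorem 4 are far apart, and its guarantee applies only to exponents well below the measured value. For triangles we have not located the threshold between $0.63$ and $0.88$. We have not shown that the traps persist at the temperature $T=0.2$ used in [4], or at finite speed. Finally, the bias that breaks the ties is weak at low temperature, so fluctuations in a small population of spins may release the animal.

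## Appendix

### Stable states and relaxation

Write $E=\sum_{i,j}J_{ij}m_im_j$. The free energy
$$F=-\tfrac\beta2E+\sum_i\big[m_i\ln m_i+(1-m_i)\ln(1-m_i)\big]$$
is a Lyapunov function of the kind introduced by Hopfield [8]; see also [5]. Indeed, each orbit stays in a compact subset of $(0,1)^k$, where the mean value theorem gives $\dot m_i=-c_i\,\partial F/\partial m_i$ with $c_i$ between positive constants.

A bounded descent curve of an analytic function converges if its velocity makes a uniformly acute angle with the negative gradient (Łojasiewicz's theorem, in the form given in [9]). Hence each orbit converges. An analytic function has finitely many critical values on a compact set, and each further stage of a relaxation lowers the critical value. So every relaxation ends at a stable state.

Since $J\le\cos$, every state satisfies
$$p_i\cdot V\ge h_i,\qquad |V|^2\ge E. \tag{A.1}$$
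Put $\Lambda=\ln(\beta/2-1)$. For an active set $S$, put $H_i=\sum_{j\in S}J_{ij}$ and $V_S=\sum_{j\in S}p_j$. All statements below are in the low-noise limit and apply until a target is reached. Part (a) of the first is a quantitative form of Hopfield's observation that stable states at high gain lie near corners of the cube [8].

**Proposition 1.** *(a) In a stable state, $S\neq\emptyset$ and $|m_i-1_S(i)|\le2/\beta$. Moreover $h_i\ge\Lambda/\beta$ and $H_i>0$ for $i\in S$, while $h_i\le-\Lambda/\beta$ and $H_i<0$ for $i\notin S$.*

*(b) Throughout every step and relaxation, $E\ge1/\beta$. In particular $|V|\ge\beta^{-1/2}$, and some $h_i$ is positive.*

*(c) In a stable state, every active target makes an acute angle with $V$, and the directions of $V$ and $V_S$ differ by $o(1)$.*

*Proof.* Let $D=\operatorname{diag}(D_i)$ with $D_i=m_i(1-m_i)$. The Jacobian is $\beta DJ-I$, so stability means
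$$\beta D^{1/2}JD^{1/2}\le I. \tag{A.2}$$
The diagonal entries give $D_i\le1/\beta$. Thus $m_i$ is within $2/\beta$ of $0$ or $1$, and $\beta h_i=\ln(m_i/(1-m_i))$ has modulus at least $\Lambda$. Take $\Lambda\ge6k+4$. Since $|h_i-H_i|\le2k/\beta$, the numbers $H_i$ are nonzero and have the signs of the $h_i$. In particular $S\ne\emptyset$.

In a stable state, $\beta E=\sum_im_i\ln(m_i/(1-m_i))\ge\Lambda/2-k$. A sufficiently small step lowers $\beta E$ by at most $1$. During relaxation $F$ decreases and its entropy term stays in $[-k,0]$, so $\beta E$ loses at most a further $2k$. This proves (b). Part (c) follows from (A.1), (b) and $|V-V_S|\le2k/\beta$. $\Box$

We will use *barriers*. A barrier is a region given by finitely many non-strict linear inequalities in $m$, such that the flow points strictly inward wherever one of them is an equality. Steady states in a barrier lie in its interior. A relaxation therefore cannot leave a barrier, even by passing through an unstable steady state.

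**Proposition 2.** *Fix $\kappa>0$. Let $Q$ be a set of targets with $J_{ij}\le-\kappa$ at $x^{n+1}$ for all $i\notin Q$ and $j\in Q$. If $h_j\le-\Lambda/(2\beta)$ for all $j\in Q$ at some moment of the relaxation at $x^{n+1}$, then $S_{n+1}\cap Q=\emptyset$. In particular this holds if $S_n\cap Q=\emptyset$.*

*Proof.* Suppose these inequalities hold, with equality for some $j$. By Proposition 1(b), some $i\notin Q$ has $\sigma(\beta h_i)>1/2$. Hence
$$\dot h_j=\sum_iJ_{ji}\sigma(\beta h_i)-h_j\le ke^{-\Lambda/2}-\frac\kappa2+\frac{\Lambda}{2\beta}<0.$$
So the inequalities act as a barrier along the relaxation. If $S_n\cap Q=\emptyset$, they hold at its start by Proposition 1(a). $\Box$

**Proposition 3.** *Fix $\mu>0$ and a set $A$ of targets. Suppose that at $x^n$, every $m\in[0,1]^k$ that agrees with $1_{S_n}$ on $A$ has $h_j\ge\mu$ for $j\in A\cap S_n$ and $h_j\le-\mu$ for $j\in A\setminus S_n$. Then $S_{n+1}\cap A=S_n\cap A$.*

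*Proof.* The box $|m_j-1_{S_n}(j)|\le\mu/(3k)$, $j\in A$, contains $m^n$. In this box the fields $h_j$, $j\in A$, at $x^{n+1}$ have the stated signs and modulus at least $\mu/3$. For large $\beta$ the box is therefore a barrier. $\Box$

The same box shows that a set $S$ with $H_i>0$ on $S$ and $H_i<0$ off $S$ is, for large $\beta$, the active set of a stable state. This supplies the initial states in Theorems 1 and 2(a).

That a weak bias can select a branch at a bifurcation is a familiar idea [1,6]. We need a version that holds however weak the bias is. For two targets $a,b$, write
$$h_b-h_a=(1-J_{ab})(m_b-m_a)+B,\qquad B=\sum_{j\ne a,b}(J_{bj}-J_{aj})m_j. \tag{A.3}$$

**Proposition 4.** *(a) In a stable state with $a,b$ active and $B>0$, we have $m_b>m_a$.*

*(b) Let $k\ge3$ and $a,b\in S_n$. Suppose that $\theta_{bj}<\theta_{aj}$ for all $j\ne a,b$, at both $x^n$ and $x^{n+1}$. If $a\in S_{n+1}$, then $b\in S_{n+1}$.*

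*Proof.* The $(a,b)$ block of $D^{1/2}JD^{1/2}$ has largest eigenvalue
$$\frac{D_a+D_b}{2}+\sqrt{\frac{(D_a-D_b)^2}{4}+J_{ab}^2D_aD_b}\;\ge\;(1+|J_{ab}|)\frac{D_a+D_b}{2}.$$
By (A.2), $\beta(1-J_{ab})(D_a+D_b)/2\le1$. Suppose that $m_a\ge m_b$. Since $\sigma'$ is convex on $[\Lambda,\infty)$,
$$m_a-m_b=\int_{\beta h_b}^{\beta h_a}\sigma'\;\le\;\beta(h_a-h_b)\frac{D_a+D_b}{2}.$$
It follows that $(1-J_{ab})(m_a-m_b)\le h_a-h_b$, which contradicts (A.3). This proves (a).

In (b) we have $B>0$ for every $m$. So $m_b\ge m_a$ is a barrier by (A.3), and it contains $m^n$ by (a). $\Box$

### The path of a compromise between two targets

**Proposition 5.** *Let the targets be the vertices of a convex polygon $K$, and let $bc$ be a side. Suppose that $x^n\in K$ and $S_n=\{b,c\}$. Let $\Gamma$ be the hyperbolic arc from $x^n$ to the point $y$ of Eq. (3). Assume that $J_{bz}+J_{cz}<0$ on $\Gamma\setminus\{y\}$ for every other target $z$. Then, unless a target is reached first, the path follows $\Gamma$ within $o(1)$, and the active set first changes within $o(1)$ of $y$. This is uniform over compact sets of starting points that satisfy the assumption.*

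*Proof.* On $K$ minus the targets we have $p_b\ne p_c$. The unit vector along $p_b+p_c$ is perpendicular to $p_b-p_c$, so it extends smoothly across the side, to which it is normal. By Proposition 1(c), while the pair is active the path is an Euler polygon for this unit field, with errors $o(1)$. It therefore follows $\Gamma$.

Each step has length at least $\varepsilon\beta^{-1/2}$, and the path cannot leave $K$. So the active set must change before the path would cross the side. At any fixed distance from $y$, the numbers $H_b=H_c=1+J_{bc}$ and $-H_z$ are bounded below by a positive constant. Proposition 3 excludes a change there. $\Box$

The arc $\Gamma$ lies in the triangle $x^nbc$, and $r_b$ and $r_c$ decrease along it. We also note that at a point of a triangle $bcz$ that is not on the side $bc$, we have $\theta_{bz}+\theta_{cz}=2\pi-\theta_{bc}>\pi$. Hence at such a point
$$J_{bz}+J_{cz}\le p_z\cdot(p_b+p_c)<0. \tag{A.4}$$
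In particular, $r_z$ increases along $\Gamma$ inside that triangle.

### Loops for regular polygons: proof of Theorem 1

**The return map.** Let $a,b,c$ be consecutive vertices and $\chi=2\pi/k$. Let $y$ lie on $ab$ at distance $u$ from $b$. Put $v=|y-c|=\sqrt{1+u^2+2u\cos\chi}$, and let $\gamma(u)$ be the angle $\theta_{bc}$ at $y$. This angle decreases with $u$, and $dv/du=\cos\gamma(u)$.

By Eq. (3), the arc for the pair $\{b,c\}$ from $y$ ends at distance $f(u)=(1+v-u)/2$ from $c$. The map $f$ has the fixed point $u_*=(3+\cos\chi)/4>1/2$, at which
$$\cos\gamma(u_*)=\frac{3+5\cos\chi}{5+3\cos\chi}=\cos\gamma_k,\qquad f'(u_*)=\frac{\cos\gamma_k-1}{2},\qquad 1-u_*=\tfrac12\sin^2\frac\pi k.$$
Choose a short closed interval $I$ centered at $u_*$ on which $|f'|<1/2$, $u>1/2$, $1-u>\rho$ and $\gamma(u)<\min(\theta_0,2\pi/k)$.

**Travel between sides.** From a point of the circumscribed disc, a chord spanning $j\le k/2$ sides subtends an angle of at least $j\pi/k$. For $k\ge5$, any $z\ne b,c$ is non-adjacent to at least one of $b,c$. So throughout the polygon
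$$J_{bz}+J_{cz}\le J(\pi/k)+J(2\pi/k)<0. \tag{A.5}$$
The last inequality is equivalent to $k^\nu<1+2^\nu$. It also gives $J(2\pi/k)<0$, so non-adjacent vertices inhibit each other. For $k=3$ we use (A.4) in place of (A.5). In both cases Proposition 5 applies.

The arc avoids the targets. Along it, $r_b\ge1-f(u)$ and $r_c\ge f(u)$, while $r_a$ increases from $1-u$. Any other vertex lies beyond the line $ac$, at distance at least $\sin(3\pi/k)>\rho$ from it.

**The bifurcation.** Suppose that $S_n=\{a,b\}$ and that $x^n$ is within $o(1)$ of $y$, with $u\in I$. We claim that $S_{n+1}$ is $\{a,b\}$ or $\{b,c\}$. Write $\gamma=\gamma(u)$, and note that $J_{bc}>0>J_{ac}$. Below, $z$ ranges over the vertices other than $a,b,c$. There are none if $k=3$. If $k\ge5$, the hypothesis forces $\nu<1$.

For $\nu<1$, put $g(\theta)=J(\theta)+J(\pi-\theta)$. We have $|J'(\pi s)|=\nu s^{\nu-1}\sin(\pi s^\nu)$. For $0<s<1/2$, both $s^{\nu-1}$ and $\sin(\pi s^\nu)$ exceed their values at $1-s$. For the sine, this is because $s^\nu<(1-s)^\nu$ and $s^\nu+(1-s)^\nu>1$. Thus $g$ decreases strictly on $[0,\pi/2]$ from $g(0)=0$, and it is symmetric about $\pi/2$.

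At $y$ we have $\theta_{bz}\ge2\pi/k>\gamma$ and $\pi-\theta_{bz}=\theta_{az}\ge\gamma(1-u)>\gamma$. Therefore
$$J_{az}+J_{bz}=g(\theta_{bz})<g(\gamma)=J_{ac}+J_{bc}<0. \tag{A.6}$$

For a small fixed $\delta>0$, consider the region
$$m_a\le m_b,\qquad m_b\ge\tfrac13,\qquad m_c\le m_b+\delta,\qquad m_z\le\delta m_c\ \text{ for all }z. \tag{A.7}$$
Each $z$ is inhibited by $b$ and by at least one of $a,c$. So in this region, up to errors $O(k\delta)+o(1)$,
$$h_z\le m_b\max\big(J_{bz},\ J_{bz}+J_{cz},\ J_{bz}+J_{az}\big),$$
$$h_c-h_z\ge m_b\min\big(J_{bc}-J_{bz},\ g(\gamma)-g(\theta_{bz})\big).$$
By (A.5) and (A.6), there is a fixed $\mu>0$ with $h_z\le\min(h_c,0)-\mu$. We now check that (A.7) is a barrier.

- We have $\sigma(\beta h_z)\le2e^{-\beta\mu}\sigma(\beta h_c)<\delta\,\sigma(\beta h_c)$. So the flow points inward where $m_z=\delta m_c$.
- We have $B\ge(J_{bc}-J_{ac}-2k\delta)m_c>0$. By (A.3), the flow points inward where $m_a=m_b$.
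- We have $h_b\ge m_b-m_a+(J_{bc}-k\delta)m_c>0$. So the flow points inward where $m_b=1/3$.
- Where $m_c=m_b+\delta$, the same bound makes $h_b$ at least a positive constant. Then $\dot m_c-\dot m_b\le1-\sigma(\beta h_b)-\delta<0$.

The state $m^n$ lies in (A.7). Indeed, it has $h_c=g(\gamma)+o(1)$ and $h_z=g(\theta_{bz})+o(1)$, which gives $m_z\le\delta m_c$. Hence $B>0$, and Proposition 4(a) gives $m_a<m_b$. The other two inequalities follow from Proposition 1(a).

It follows that $b\in S_{n+1}\subseteq\{a,b,c\}$. The set $\{b\}$ is excluded because it has $H_c>0$. The set $\{a,b,c\}$ is excluded because it has $H_a=J_{ac}+o(1)<0$. This proves the claim.

**Conclusion.** If one pair ends within $o(1)$ of a point with $u\in I$, the next pair ends within $o(1)$ of a point with parameter $f(u)+o(1)\in I$. The errors are uniform, so this repeats forever. Any start close enough to an interior point of an arc with $u=u_*$, with the pair of that arc active, enters this cycle. $\Box$

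It remains to check the last example after Theorem 1. Let $M=2^{1/\nu}\ge4$ and $k=\lfloor\sqrt2M\rfloor\ge5$. Then $k^\nu\le2\cdot2^{\nu/2}<1+2^\nu$. Also $k>\frac56\sqrt2M>1.17M$, so
$$\gamma_k<\tan(\pi/k)\le1.16\,\pi/k<\pi/M=\theta_0.$$
The diameter is at most $1/\sin(\pi/k)$, and $\sin(\pi/k)\ge0.93\,\pi/k>2/M$. After scaling, the bound on $\rho$ is therefore at least $\frac12\sin^3(\pi/k)>4/M^3$.

### Loops for four targets: proof of Theorem 2(a)

Here $K$ is the trapezoid $abcd$, and $e_1,e_2$ are the coordinate vectors. The constants in $O(\cdot)$ are absolute. We take $\kappa_0$ so small that the angles estimated below as $O(\gamma)$ are less than $\theta_0$, and that the lower-order terms can be absorbed. Let $I=[\gamma^2/15,\gamma^2/6]$.

**Crossing the array.** Suppose the animal is in the triangle $abc$ with active set $\{a,b\}$. Its arc stays in this triangle. Off the side $ab$, we have $p_c\cdot(p_a+p_b)<0$ by (A.4).

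The same inequality holds for $p_d$. In the triangle $abd$ this is again (A.4). In the rest of $K$, which is the triangle $bcd$, both $\theta_{ad}$ and $\theta_{bd}$ are obtuse. So Proposition 5 applies, and $r_c$ and $r_d$ increase along the arc.

The arc ends at a point $y$ of $ab$, at some distance $u$ from $b$. Along it, $r_b\ge u$ and $r_a\ge1-u$. Starting from the midpoint of $bc$, Eq. (3) gives $u=\gamma^2/12+O(\gamma^4)$, which is interior to $I$.

**Turning back.** Let $u\in I$. Near $y$, the vectors $p_b,p_c,p_d$ and $-p_a$ all equal $e_1+O(\gamma)$. Let $S'\ne\{a,b\}$ be the new active set.

Suppose that $a\in S'$. Then $b\in S'$ by Proposition 4(b), so $S'$ also contains $c$ or $d$. This gives $H_a\le-1+O(\gamma^2)$, a contradiction. Thus $S'\subseteq\{b,c,d\}$. These three targets excite one another, so Proposition 1(a) forces $S'=\{b,c,d\}$.

**Passing $b$.** Put $R=\gamma^{3/2}$, and let $U$ be the part of $K$ within distance $R$ of $b$. In $U$, the vectors $p_c,p_d$ and $-p_a$ equal $e_1+O(\gamma)$. If $m_c=m_d=1$ and $m_a=0$, then for any $m_b$,
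$$h_c,\,h_d\ge J_{cd}>0,\qquad h_a\le-1+O(\gamma^2).$$
By Proposition 3, the active set remains $\{b,c,d\}$ or $\{c,d\}$ while the animal is in $U$.

If $b$ is active, then $1+p_b\cdot(p_c+p_d)\ge H_b>0$, so $p_b\cdot e_1\ge-\frac12-O(\gamma)$. Neither $p_b$ nor $p_c$ points upward, and $r_d=2+O(R)$. For either active set we obtain
$$V_S\cdot e_1\ge\tfrac32-O(\gamma),\qquad V_S\cdot e_2\le\tfrac\gamma2+O(\gamma^2).$$
So the path moves to the right, with slope at most $0.35\gamma$, and its length in $U$ is $O(R)$.

To see that it misses $b$, put $q=r_b+1-r_c$. The triangle inequality gives $q\le2r_b$. For either active set, the derivative of $q$ along $V_S$ satisfies
$$(p_c-p_b)\cdot V_S\ge\cos\theta_{cd}-\cos\theta_{bd}\ge0.$$
The last step holds because $b,c,d$ are seen in cyclic order, so that $\theta_{bd}\ge\min(\theta_{cd},\pi-\theta_{cd})=\theta_{cd}$. At $y$,
$$q=1+u-\sqrt{1+2u\cos\gamma+u^2}\ge\frac{u(1-\cos\gamma)}{1+u}\ge\frac{\gamma^4}{31}.$$
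Hence $r_b\ge\gamma^4/62-o(1)>\rho$ throughout the passage.

**Closing the loop.** The passage begins within $\gamma^2$ of $b$, at height at most $\gamma^3$. It therefore leaves $U$ on the right, at height at most $0.4\gamma R$. The line $bd$ has slope $\tan(\gamma/2)$, so the exit point lies in the triangle $bcd$. There $p_b=-e_1+O(\gamma)$, so $b$ is inactive and the active set is $\{c,d\}$.

This is the mirror image of the first stage. The gradient of $r_c-r_d$ is $O(\gamma)$ in $U$. By Eq. (3), the next arc ends at distance
$$1-\cos(\gamma/2)+O(\gamma R)=\gamma^2/8+O(\gamma^{5/2})$$
from $c$. This is interior to $I$, and all errors are uniform, so the stages repeat forever. $\Box$

### Decisions for three targets: proof of Theorem 2(b)

Suppose that a trajectory never reaches a target. In one step, its barycentric coordinate $\lambda_i$ changes by
$$\varepsilon\Big(\frac{m_i}{r_i}-\lambda_i\sum_j\frac{m_j}{r_j}\Big).$$
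Since $m_i\ge\sigma(-3\beta)$, a negative coordinate rises by at least a fixed amount, and a nonnegative one stays nonnegative. So the animal enters the triangle and stays there. By Proposition 1(c), at most two targets are then active. Fix a small $\eta>0$ with $\theta_0+\eta<\pi/3$.

Suppose the active set is $\{b\}$. Then $\theta_{ab},\theta_{bc}>\theta_0$, and both angles are nondecreasing on the straight path to $b$. If both are at least $\theta_0+\eta$, Proposition 3 shows that the animal reaches $b$.

Otherwise, say, $\theta_{bc}<\theta_0+\eta$, and the other two angles exceed $2\pi/3$. Proposition 3 with $A=\{a,b\}$ keeps $b$ on and $a$ off. While $b$ alone is active, $\theta_{bc}$ grows at the rate $\sin\theta_{bc}/r_c+o(1)$. To avoid the preceding case, the active set must become $\{b,c\}$ within a distance $O(\eta)$.

Suppose the active set is $\{a,b\}$. By (A.4) and Proposition 5, it changes at the side $ab$. If the new set is a pair, it contains $c$. Proposition 2 with $Q=\{c\}$ then shows that one of the angles to $c$, say $\theta_{bc}$, is below $\theta_0+\eta$. By Proposition 4(b), the new pair is $\{b,c\}$.

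The trajectory therefore visits the sides infinitely often. Within $O(\eta)$ of each visit it sets out for a different side, which subtends an angle below $\pi/3$. The longest side, say $ab$, subtends at least $\pi/3$ everywhere in the triangle. So the visits eventually alternate between $ac$ and $bc$.

By Eq. (3), a crossing from $ac$ to $bc$ lowers $r_c$ by at least $\frac12(r_c+r_b-|b-c|)-O(\eta)$, evaluated at the point of departure. The first term has a positive minimum on the part of $ac$ where $r_c\ge\rho$. The same holds for the reverse crossing. For small $\eta$, each crossing thus lowers $r_c$ by a fixed positive amount, which cannot continue forever. $\Box$

### Decisions for any number of targets: proof of Theorem 3

Put
$$\xi=k\theta_1,\qquad w=\rho^2/2,\qquad \ell=\rho w/400.$$
Condition (4) gives $\xi\le\ell w/20$. Until arrival, $\rho\le r_i\le1$. Let $\alpha_i$ be the bearing of target $i$, continued continuously along the path, and let $\psi$ be the heading. Derivatives with respect to path length satisfy
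$$\alpha_i'=\frac{\sin(\alpha_i-\psi)}{r_i},\qquad r_i'=-\cos(\alpha_i-\psi). \tag{A.8}$$
Steps have length at least $\varepsilon\beta^{-1/2}$, so it suffices to bound the length of the path.

**Clusters and lineages.** At a given position, join two targets if $\theta_{ij}<\theta_1$, and call the connected components *clusters*. Each cluster has angular diameter at most $\xi$, and $J_{ij}\le-1/2$ between different clusters.

If a cluster contains $s\ge1$ active targets, any one of them has $0<H_i\le s-(|S|-s)/2$. Hence
$$s>|S|/3, \tag{A.9}$$
and $S$ meets at most two clusters. By Proposition 2, $S_{n+1}$ lies in the union of the clusters at $x^{n+1}$ that meet $S_n$.

Given a set of targets at $x^n$, its *lineage* is the growing set obtained by adding, at $x^n$ and at each later vertex of the path, all clusters that meet it. If $S_n$ is covered by some lineages, so is every later active set. Members can be added one at a time, each within $\theta_1$ of an earlier member, and no target is added twice. So all additions together widen the range of bearings of a lineage by at most $\xi$, however many bifurcations occur.

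Let $\Theta_n$ be the largest angle between two active targets. By Proposition 1(c), the active bearings lie in an arc of length $\Theta_n<\pi$. Call the state *narrow* if $\Theta_n\le w$, and *wide* otherwise.

**A narrow state leads to a target within length 2.** Follow the lineage of a narrow active set. Let $\Delta$ be the difference between its largest and smallest bearings, and let $r$ be the distance to its nearest member.

As long as $\Delta\le1$, the heading is within some $\delta=o(1)$ of this range of bearings. Between additions, (A.8) then gives, almost everywhere,
$$\Delta'\le\frac{\Delta+2\delta}{r},\qquad r'\le-\cos(1+\delta)\le-\tfrac12.$$
So $(\Delta+2\delta)r^2$ does not increase between additions. Additions cannot increase $r$, so together they raise this quantity by at most $\xi$. Consequently
$$(\Delta+2\delta)\rho^2\le w+\xi+2\delta<\rho^2.$$
Thus $\Delta$ never reaches $1$, and $r$ keeps falling at rate at least $1/2$. A target is reached within length $2$.

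**Wide states open up.** Start from a wide state with angle $\Theta$. Follow the path to the first vertex at which it has covered length $\ell$, and call this stretch a *window*. For small $\varepsilon$ its length is at most $1.05\ell$. We show that if all states in the window are wide, the last has angle at least
$$\Theta\,(1+\ell/10). \tag{A.10}$$

Choose the zero of bearing so that the two extreme active targets are initially at $\Theta/2$ and $-\Theta/2$. They lie in different clusters, since $\Theta>\xi$. Their respective lineages $P$ and $Q$ therefore cover all active sets in the window.

By (A.8), the bearings in $P$ stay within $\zeta$ of $\Theta/2$, and those in $Q$ within $\zeta$ of $-\Theta/2$, where
$$\zeta=\xi+2\ell/\rho\le w/100.$$
So $P$ and $Q$ are disjoint, and every wide active set meets both. By (A.9), each contains more than a third of it. We claim that throughout the window, for $i\in P$ and $j\in Q$,
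$$\alpha_i-\psi\ \text{ and }\ \psi-\alpha_j\ \text{ lie in }[\Theta/8,\ 2\pi/3]. \tag{A.11}$$

First suppose that $\Theta\le2\pi/3$. Then $V_S/|S|$ is within $\zeta$ of a vector $(\cos\frac\Theta2,\ t\sin\frac\Theta2)$ with $|t|<1/3$. This vector has length at least $1/2$. Its bearing is at most $\Theta/4$ in modulus, because $\frac13\tan\frac\Theta2\le\tan\frac\Theta4$. Hence $|\psi|\le\Theta/4+3\zeta+o(1)\le0.3\Theta$, which gives (A.11).

Now suppose that $\Theta>2\pi/3$. In each stable state, $V$ makes an acute angle with a member of $P$ and with a member of $Q$. So either
$$|\psi|\le(\pi-\Theta)/2+\zeta\qquad\text{or}\qquad|\psi-\pi|\le\zeta\pmod{2\pi}.$$
The first alternative holds initially, since $V$ has positive scalar product with both extreme directions. It implies (A.11), so it remains to exclude a switch to the second.

By Proposition 1(b), $V$ never vanishes. Its direction changes by $o(1)$ during a step and continuously during a relaxation. A switch would therefore require $V$ to have bearing $\pm\pi/2$ at some moment of a relaxation. Suppose this bearing is $\pi/2$. By (A.1), every $j\in Q$ then has
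$$h_j\le p_j\cdot V\le-\tfrac12\beta^{-1/2}\le-\Lambda/(2\beta).$$
Since $Q$ is a union of clusters, Proposition 2 shows that the next active set misses $Q$. That state is not wide, a contradiction. The bearing $-\pi/2$ is excluded in the same way, using $P$. This proves (A.11).

By (A.8) and (A.11), all bearings in $P$ increase, and all those in $Q$ decrease, at rate at least $\Theta/10$. Additions cost at most $\xi$ on each side. At the end of the window, active targets $i\in P$ and $j\in Q$ therefore satisfy
$$\alpha_i-\alpha_j\ge\Theta+\ell\Theta/5-2\xi\ge\Theta(1+\ell/10).$$
They lie on opposite sides of the heading and make acute angles with it. So $\alpha_i-\alpha_j$ is the angle between them, and (A.10) follows.

**The total length.** Wide states have $w<\Theta_n<\pi$. By (A.10), there can be at most $\ln(\pi/w)/\ln(1+\ell/10)$ consecutive windows containing only wide states. The animal thus reaches a target or a narrow state within length $11\ln(\pi/w)+1$. The whole path has length at most
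$$11\ln(2\pi/\rho^2)+3\le25\ln(3/\rho).$$
All the estimates depend only on $J$, $k$ and $\rho$. $\Box$

## References

[1] V. H. Sridhar, L. Li, D. Gorbonos, M. Nagy, B. R. Schell, T. Sorochkin, N. S. Gov and I. D. Couzin, The geometry of decision-making in individuals and collectives, *Proc. Natl. Acad. Sci. USA* **118**, e2102157118 (2021).

[2] I. Pinkoviezky, I. D. Couzin and N. S. Gov, Collective conflict resolution in groups on the move, *Phys. Rev. E* **97**, 032304 (2018).

[3] L. Oscar, L. Li, D. Gorbonos, I. D. Couzin and N. S. Gov, A simple cognitive model explains movement decisions in zebrafish while following leaders, *Phys. Biol.* **20**, 045002 (2023).

[4] D. Gorbonos, N. S. Gov and I. D. Couzin, Geometrical structure of bifurcations during spatial decision-making, *PRX Life* **2**, 013008 (2024); arXiv:2307.05837.

[5] W. C. Strickland and A. J. Bernoff, A weighted model of perception and decision-making between targets of finite size, arXiv:2608.27670 (2026).

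[6] C. Wang, E. Sebastián, A. Prorok and A. Bizyaeva, From vision to decision: neuromorphic control for autonomous navigation and tracking, arXiv:2602.05683 (2026).

[7] M. Salahshour and I. D. Couzin, Harmonic theory of behavior, arXiv:2609.33896 (2026).

[8] J. J. Hopfield, Neurons with graded response have collective computational properties like those of two-state neurons, *Proc. Natl. Acad. Sci. USA* **81**, 3088 (1984).

[9] P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.* **16**, 531 (2005).
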